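# Weight sets of the modified augmented weighted Tchebychev norm and a classification of strongly monotone norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Like the weighted sum, the modified augmented weighted Tchebychev (MAWT) scalarization applies one fixed norm to the weighted objectives. We ask which norms share two properties of the weighted sum on all finite instances. The weights that select a given point should form a connected set, and finitely many scalarized problems should suffice to list every point that some weight selects uniquely. For $p\ge3$ objectives, we prove that a strongly monotone norm has both properties exactly when its unit ball has the form $\sum_k|c_kz_k|^{q_k}\le1$. A strongly monotone polyhedral norm other than a weighted sum has neither. This covers the MAWT norm for every fixed augmentation parameter $\epsilon>0$. On integer instances with values in $\{0,\dots,M\}$, the MAWT weight sets are connected if $\epsilon\le1/((p-1)M-p)$. For large $M$, this threshold is sharp to within one unit in the denominator.

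*Keywords:* Multiple objective programming; Tchebychev norm; Weight set decomposition; Generating methods

## 1. Introduction

Holzmann and Smith (2018) generate the non-dominated set by varying only the weights of a single norm, whose augmentation parameter is tuned to the step size and range of the instance. We study what remains of this approach when the norm is fixed in advance, and whether another norm would behave better. Section 1.1 sets up the model, Section 1.2 reviews related work, and Section 1.3 summarizes the results.

### 1.1. Preliminaries

All $p$ objectives are minimized. We translate a fixed weak lower bound on the objective vectors to the origin. An *instance* is then a nonempty finite set $Z\subset\mathbb R^p_+\setminus\{0\}$, with non-dominated set $Z_N$. Zero coordinates are allowed, since they arise whenever the lower bound is the ideal point.

We write $\leqq$ and $<$ for componentwise comparisons and $\circ$ for the componentwise product. Quotients and roots of vectors are also componentwise. The unit vectors are $e_k$, and $\mathbf 1$ is the all-ones vector.

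**Definition 1.** A norm $\nu$ on $\mathbb R^p$ is *strongly monotone* if it depends only on the absolute values of the coordinates, and $\nu(z)<\nu(z')$ whenever $0\leqq z\leqq z'$ and $z\ne z'$.

All norms below are strongly monotone. For a weight $w\in\mathbb R^p_+\setminus\{0\}$, the scalarized problem is
$$\varphi_Z(w)=\min_{z\in Z}\nu(w\circ z).\tag{1}$$
Strong monotonicity makes every optimal point non-dominated when $w>0$. The MAWT scalarization is (1) with
$$\nu_\epsilon(z)=\|z\|_\infty+\epsilon\|z\|_1,\qquad\epsilon>0.$$

**Definition 2.** The *component* of $z\in Z$ is $W(z)=\{w>0:\nu(w\circ z)=\varphi_Z(w)\}$. A norm has *Property C* if every nonempty component of every instance is connected.

**Definition 3.** A point is *reachable* if it is the unique optimal point of (1) for some $w>0$. A *call* submits a weight and receives a non-dominated optimal point. A *generating algorithm* is a deterministic algorithm that accesses $Z$ only through calls and, when it stops, returns a subset of $Z$ containing all reachable points. A norm has *Property G* if some generating algorithm stops on every instance.

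Only calls are counted, and other computation is unrestricted.

**Definition 4.** A *variable-exponent norm* (Nakano, 1951) is a norm with unit ball $\{z:\sum_k|c_kz_k|^{q_k}\le1\}$, where $c_k>0$ and $1\le q_k<\infty$.

It is convenient to normalize weights by their optimal value. For $y\in\mathbb R^p_+$ and $z\in Z$, let
$$A=A(Z)=\{w\geqq0:\varphi_Z(w)\ge1\},\qquad A_y=\{w\in A:\nu(w\circ y)<1\},$$
$$\Sigma(z)=\{w\in A:w>0,\ \nu(w\circ z)=1\}.$$
Thus $A_y$ is the set of weights at which a further point $y$ would be detected. The component $W(z)$ is the cone over $\Sigma(z)$, so one is connected if and only if the other is.

**Definition 5.** A *certificate* for $Z$ is a subset of $A$ that meets every nonempty $A_y$.

**Lemma 1.** *If a generating algorithm stops on $Z$ after $n$ calls, then $Z$ has a certificate of size at most $n$.*

**Proof.** Let $T$ consist of the vectors $w/\varphi_Z(w)$, taken over the submitted weights with $\varphi_Z(w)>0$. Suppose that $T$ misses a nonempty $A_y$. Put $y'=y+\delta\mathbf 1$, with $\delta>0$ so small that $A_{y'}\neq\emptyset$. At every submitted weight, $y'$ is strictly worse than the optimum, so the same answers are valid for $Z\cup\{y'\}$. By continuity $A_{y'}$ contains a positive weight. Hence $y'\notin Z$, and $y'$ is reachable in $Z\cup\{y'\}$. The algorithm fails to return it, a contradiction. □

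If $y\ne0$ dominates no point of $Z$, this argument also works with $\delta=0$.

**Lemma 2.** *Let $\sigma$ be a strongly monotone norm and let $u,u'\geqq0$ be nonzero. Then $\sigma(\sqrt{u\circ u'})\le\sqrt{\sigma(u)\sigma(u')}$, with strict inequality unless $u$ and $u'$ are proportional.*

**Proof.** Scale so that $\sigma(u)=\sigma(u')=1$. Then $\sqrt{u\circ u'}\leqq(u+u')/2$, with equality only if $u=u'$. Apply strong monotonicity and convexity. □

### 1.2. Literature review

#### 1.2.1. Augmented Tchebychev methods

Steuer and Choo (1983) augment the Tchebychev norm to avoid dominated solutions. Dächert, Gorski, and Klamroth (2012) choose the parameters adaptively for two objectives. Holzmann and Smith (2018) put the weights into the augmentation term as well, which gives their scalarization the form (1). For step size $s$ and range $r$, they show that any
$$0<\epsilon<\frac{s}{p(r-s)}\tag{2}$$
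lets a call decide whether a search box is empty. With the search regions of Klamroth, Lacour, and Vanderpooten (2015), $O(|Z_N|^{\lfloor p/2\rfloor})$ calls then suffice for fixed $p$.

#### 1.2.2. Weight set methods

The weighted sum has convex components. It has Property G by the dichotomic search of Aneja and Nair (1979) and its extensions to more objectives (Przybylski, Gandibleux, and Ehrgott, 2010; Bökler and Mutzel, 2015).

The work closest to ours treats two further cases. Helfrich et al. (2023a) analyze the components of the unaugmented Tchebychev norm, which is not strongly monotone. Helfrich, Prinz, and Ruzika (2024) analyze those of the $\ell_q$ norms, which are connected. General scalarizations of the form (1) are studied by Helfrich et al. (2023b), with approximation as the goal. We know of no earlier converse to these positive results.

#### 1.2.3. Related characterizations

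Bohnenblust (1940) characterizes $\ell_q$ norms by a separability axiom. Lemma 5 below is a result of that kind under a weaker hypothesis, and its first step is a standard argument from regular variation (Bingham, Goldie, and Teugels, 1987, Chapter 3).

Components are also the cells of a semi-discrete transport problem with cost $\log\nu(w\circ z)$. For smooth costs, the connectedness of such cells is tied to the Ma–Trudinger–Wang curvature condition (Loeper, 2009). That theory suggested the comparison of sections in Section 3.1, although our proofs use neither it nor any smoothness.

### 1.3. Contribution and overview

Let $p\ge3$. Our main result, Theorem 6, is that a strongly monotone norm has Properties C and G if and only if it is a variable-exponent norm. The known $\ell_q$ theory therefore extends to unequal exponents and to no other strongly monotone norm.

Theorem 7 shows that, among strongly monotone polyhedral norms, either property alone forces a weighted sum. Both failures of the MAWT norm are thus shared by every such norm that reaches unsupported points. Theorem 9 locates the value of $\epsilon$ at which MAWT components break apart on integer instances. It also gives a lower bound on calls that grows linearly with $\epsilon r/s$, for small $\epsilon$.

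Section 2 gives the algorithm for the positive direction, and Section 3 proves the classification. Section 4 contains examples, which show that neither property can be dropped from Theorem 6. Section 5 treats integer instances, and Section 6 lists open questions.

## 2. Algorithm

Suppose that a finite certificate $T(\widehat Z)$ is available for every instance $\widehat Z$. Algorithm 1 is the usual dichotomic scheme, with the certificate supplying the weights.

> **Algorithm 1.** Dichotomic search with a fixed norm.
>
> 1. Call $w=\mathbf 1$ and receive $z$. Set $\widehat Z\leftarrow\{z\}$ and $V\leftarrow\emptyset$.
> 2. While there is a weight $w\in T(\widehat Z)\setminus V$, call $w$ and receive $z$. If $\nu(w\circ z)<1$, add $z$ to $\widehat Z$. Otherwise add $w$ to $V$.
> 3. Return $\widehat Z$.

**Proposition 1.** *A norm has Property G if and only if every instance has a finite certificate.*

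**Proof.** Lemma 1 gives necessity. For sufficiency, note that $T(\widehat Z)\subseteq A(\widehat Z)$, so every point added to $\widehat Z$ is new. Hence Algorithm 1 stops. At that time $T(\widehat Z)\subseteq V\subseteq A(Z)$. By the definition of a certificate, $A_y(\widehat Z)=\emptyset$ for all $y\in Z$. Therefore $\varphi_{\widehat Z}=\varphi_Z$, and every reachable point lies in $\widehat Z$. □

**Proposition 2.** *Every variable-exponent norm has Properties C and G. For fixed $p$, Algorithm 1 can be run with $O(|Z_N|^{\lfloor p/2\rfloor})$ calls.*

**Proof.** Substitute $v_k=(c_kw_k)^{q_k}$. The difference $\nu(w\circ y)-1$ has the same sign as $\sum_kv_ky_k^{q_k}-1$. So $A(Z)$ becomes the polyhedron
$$Q(Z)=\Big\{v\geqq0:\sum_kv_kz_k^{q_k}\ge1\ \text{ for all }z\in Z\Big\}.$$
The set $\Sigma(z)$ becomes the positive part of a face, which is convex. A nonnegative linear function attains its minimum over $Q(Z)$ at a vertex, so the vertices form a certificate.

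With this choice of certificate, each call either finds a new non-dominated point or confirms a new vertex of $Q(Z)=Q(Z_N)$. This polyhedron has at most $|Z_N|+p$ facets. The upper bound theorem (McMullen, 1970) gives $O(|Z_N|^{\lfloor p/2\rfloor})$ vertices. □

**Remark 1.** For $p=2$, every strongly monotone norm has both properties. By Lemma 2, $\tau\mapsto\log\nu(1,e^\tau)$ is convex. Hence $\nu(w\circ y)/\nu(w\circ z)$ is monotone in $w_2/w_1$, first for $y,z>0$ and then, by continuity, for all $y$ and all $z\ne0$. The components are therefore intervals of ratios. Their endpoints with positive optimal value form a certificate after normalization.

## 3. Classification proof

Let $p\ge3$ from now on. We first show that Properties C and G bound the planar sections of the unit ball from opposite sides. We then determine the balls for which the two bounds meet.

### 3.1. Planar sections

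Rescaling coordinates preserves both properties, so assume $\nu(e_k)=1$ for all $k$. Fix two coordinates, say 1 and 2, and write points as $(z_1,z_2,t)$. Let $\rho(u)=\nu(u_1,u_2,0)$.

Given $t\geqq0$ with $\nu(0,0,t)<1$, define $\alpha,\beta>0$ by $\nu(\alpha,0,t)=\nu(0,\beta,t)=1$. Let $\sigma$ be the planar norm defined by
$$\sigma(u)\le1\iff\nu(\alpha u_1,\beta u_2,t)\le1.$$
Its unit ball is the section at $t$, rescaled to have unit intercepts. Strong monotonicity of $\nu$ gives the same equivalence with strict inequalities, and shows that $\sigma$ is strongly monotone.

Both lemmas below use the instance $Z^\circ=\{e_1+e_2,e_3,\dots,e_p\}$, for which
$$A(Z^\circ)=\{w\geqq0:\rho(w_1,w_2)\ge1,\ w_k\ge1\text{ for }k\ge3\}.$$

**Lemma 3.** *Property C implies $\sigma\le\rho$.*

**Proof.** Suppose that $\sigma(u)>\rho(u)$ for some $u$. By continuity we may take $u>0$. Choose $\lambda<1$ with $\lambda\sigma(u)>\rho(u)$, and add $z=(\lambda\alpha,\lambda\beta,t)$ to $Z^\circ$.

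Every $w\in\Sigma(z)$ has $w_k\ge1$ for $k\ge3$, and therefore
$$\lambda\sigma(w_1,w_2)\le1\le\rho(w_1,w_2).$$
So the ratio $w_2/w_1$ never equals $u_2/u_1$ on $\Sigma(z)$.

On the other hand, suppose $v>0$ satisfies $\lambda\sigma(v)\le\rho(v)$. Then $(v/(\lambda\sigma(v)),1,\dots,1)\in\Sigma(z)$. Since $\lambda<1$ and $\sigma=\rho$ on the axes, this applies to all positive $v$ near $(1,0)$ or $(0,1)$. The ratio thus takes values on both sides of $u_2/u_1$, and $\Sigma(z)$ is disconnected. □

**Lemma 4.** *Property G implies $\sigma\ge\rho$.*

**Proof.** Let $T$ be a finite certificate for $Z^\circ$, and let $U=\{(w_1,w_2)/\rho(w_1,w_2):w\in T\}$. For $d\in\mathbb R^2$ with $d>0$, put
$$\mu(d)=\min\{\sigma(d\circ u):u\geqq0,\ \rho(u)=1\}.$$

We first show that this minimum is attained in $U$. If $0<\lambda<1/\mu(d)$, then $y=(\lambda\alpha d_1,\lambda\beta d_2,t)$ has $A_y\ne\emptyset$. Some $w\in T$ lies in $A_y$, and the corresponding $u\in U$ satisfies $\lambda\sigma(d\circ u)<1$. Now let $\lambda\uparrow1/\mu(d)$.

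Suppose that $\mu(1,1)<1$. For $d=(1,\tau)$ with $\tau$ near 1, we have $\mu(d)<\min\{1,\tau\}$, so no minimizer lies on an axis. As $U$ is finite, two distinct such vectors $d,d'$ share a minimizer $u>0$. Lemma 2, applied to $\sigma$, gives
$$\mu(\sqrt{d\circ d'})\le\sigma(\sqrt{d\circ d'}\circ u)<\sqrt{\mu(d)\mu(d')}.$$
However, $1/\mu(d)=\max\{\rho(v/d):v\geqq0,\ \sigma(v)=1\}$. Lemma 2, applied to $\rho$, then gives $\mu(\sqrt{d\circ d'})\ge\sqrt{\mu(d)\mu(d')}$. This contradiction shows that $\mu(1,1)\ge1$, which is the claim. □

### 3.2. Norms with a single section shape

**Lemma 5.** *Suppose that $\sigma=\rho$ for every pair of coordinates and every $t\geqq0$ with $\nu(0,0,t)<1$. Then $\nu$ is a variable-exponent norm.*

**Proof.** For $i\ne j$, define $f_{ij}:[0,1]\to[0,1]$ by $\nu(f_{ij}(x)e_i+xe_j)=1$. This is a concave decreasing bijection. So $L_{ij}=-\log f_{ij}$ is convex and strictly increasing on $[0,1)$, with $L_{ij}(0)=0$.

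Take distinct $i,j,k$ and $x,y\ge0$ with $\nu(xe_j+ye_k)<1$. Let $\zeta>0$ satisfy $\nu(\zeta e_i+xe_j+ye_k)=1$. The hypothesis for the pair $(i,j)$, and then for the pair $(i,k)$, gives
$$\zeta=f_{ik}(y)\,f_{ij}\big(x/f_{jk}(y)\big)=f_{ij}(x)\,f_{ik}\big(y/f_{kj}(x)\big).$$
Taking logarithms,
$$L_{ij}\big(xe^{L_{jk}(y)}\big)-L_{ij}(x)=L_{ik}\big(y/f_{kj}(x)\big)-L_{ik}(y).\tag{3}$$

*Step 1: the exponents.* Fix $x\in(0,1)$, divide (3) by $L_{jk}(y)$, and let $y\downarrow0$. The left side tends to $xL_{ij}'(x+)>0$. As $x$ varies, $1/f_{kj}(x)$ covers $(1,\infty)$. Hence
$$h(\lambda)=\lim_{y\downarrow0}\frac{L_{ik}(\lambda y)-L_{ik}(y)}{L_{jk}(y)}$$
exists and is positive for all $\lambda>1$, and $h(1/f_{kj}(x))=xL'_{ij}(x+)$.

For $\lambda,\gamma>1$, split the increment from $y$ to $\lambda\gamma y$ at $\gamma y$. This shows that $\kappa(\gamma)=\lim_{y\downarrow0}L_{jk}(\gamma y)/L_{jk}(y)$ exists and that
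$$h(\lambda\gamma)=h(\gamma)+\kappa(\gamma)h(\lambda).$$
The function $\kappa$ is multiplicative, and $\kappa(\gamma)\ge\gamma$ by convexity. It is therefore increasing and equals $\gamma^q$ for some $q\ge1$. Exchanging $\lambda$ and $\gamma$ gives $h(\lambda)(\gamma^q-1)=h(\gamma)(\lambda^q-1)$. So $h(\lambda)=K(\lambda^q-1)$ for some $K>0$.

In particular, the ratio of $L_{ik}(2y)-L_{ik}(y)$ to $L_{jk}(2y)-L_{jk}(y)$ tends to $K$. Summing these increments over $y/2,y/4,\dots$ shows that $L_{ik}(y)/L_{jk}(y)\to K$. Consequently $q$ depends only on $k$, and we denote it by $q_k$. We have obtained
$$xL'_{ij}(x+)=K\big(f_{kj}(x)^{-q_k}-1\big).$$
The right side is continuous, so $L_{ij}$ is continuously differentiable on $(0,1)$.

*Step 2: the constants.* Fix a triple of indices. For each ordering $i,j,k$ of it, put $H_{ij}=q_iL_{ij}$ and $\theta_{ij}=\lim_{y\downarrow0}H_{ik}(y)/H_{jk}(y)$. Then $\theta_{ij}\theta_{ji}=1$, and Step 1 reads
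$$xH_{ij}'(x)=q_j\theta_{ij}\big(e^{H_{kj}(x)}-1\big).\tag{4}$$
Hence $xH'_{ij}(x)/H_{ij}(x)\to q_j\theta_{ij}\theta_{ki}$ as $x\downarrow0$. Integrate $H'_{ij}/H_{ij}$ over $[x,2x]$ and compare with $H_{ij}(2x)/H_{ij}(x)\to2^{q_j}$. This yields $\theta_{ij}\theta_{ki}=1$, that is, $\theta_{ij}=\theta_{ik}$.

Write $\theta_i$ for this common value. All three pairwise products of $\theta_i,\theta_j,\theta_k$ equal 1, so each of them is 1.

*Step 3: the coordinate sections.* Put $a=H_{ij}$ and $b=H_{kj}$. By (4), $xa'=q_j(e^b-1)$ and $xb'=q_j(e^a-1)$. Thus $(e^a-1)a'=(e^b-1)b'$. Both functions vanish at 0, so $e^a-a=e^b-b$. Both are nonnegative, so $a=b$.

The function $g=e^{-a}=f_{ij}^{q_i}$ now satisfies $xg'=-q_j(1-g)$ and $g(1)=0$. Therefore
$$f_{ij}(x)^{q_i}+x^{q_j}=1.$$

*Step 4: the whole ball.* We show that $z\geqq0$ and $\nu(z)=1$ imply $\sum_kz_k^{q_k}=1$, by induction on the size of the support of $z$. Step 3 covers sizes at most two.

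Otherwise write $z=(z_1,z_2,t)$ with $z_1,z_2>0$, after relabeling. By induction,
$$\alpha^{q_1}=\beta^{q_2}=1-\sum_{k\ge3}z_k^{q_k}.$$
Since $\sigma=\rho$, Step 3 gives $(z_1/\alpha)^{q_1}+(z_2/\beta)^{q_2}=1$, which is the claim. Every ray from the origin in $\mathbb R^p_+$ meets each of the two surfaces exactly once, so they coincide. □

**Theorem 6.** *Let $p\ge3$. A strongly monotone norm on $\mathbb R^p$ has Properties C and G if and only if it is a variable-exponent norm.*

**Proof.** Proposition 2 gives sufficiency, and Lemmas 3, 4 and 5 give necessity. □

### 3.3. Polyhedral norms

Polyhedral norms are the ones that keep an integer linear program linear. For them the two properties fail together, even on instances without zero coordinates.

**Theorem 7.** *Let $p\ge3$, and let $\nu$ be a strongly monotone polyhedral norm that is not of the form $\sum_kc_k|z_k|$. Then:*

*(a) some instance of at most $p+3$ positive points has a disconnected component;*

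*(b) on some instance of at most $p+2$ positive points, no generating algorithm stops.*

**Proof.** On $\mathbb R^p_+$, write $\nu$ as the maximum of a minimal family of linear functions. There are at least two, and their coefficients are positive by strong monotonicity. Choose a generic point $u>0$ with $\nu(u)=1$ on a wall between two regions of linearity. Near $u$ we have $\nu(z)=\max\{a\cdot z,a'\cdot z\}$, with $a\ne a'$ and $a\cdot u=a'\cdot u=1$. Put $n=a\circ u$ and $n'=a'\circ u$. These are distinct positive vectors with coordinate sum 1.

*Three points near the wall.* Consider the cone
$$D=\Big\{d:\ \sum_kd_k=0,\quad\sum_kd_k\frac{a'_k}{a_k}<0,\quad\sum_kd_k\frac{a_k}{a'_k}>0\Big\}.$$
It contains $e_i-e_j$ whenever $a'_i/a_i<a'_j/a_j$, and such indices exist. It is open in a hyperplane of dimension $p-1\ge2$. We can therefore fix a short vector $d\in D$ such that $d,n,n'$ are linearly independent. Fix $\theta\in(0,1/2)$ so small that $\hat d=(1-2\theta)d+\theta(n'-n)$ is also a short vector in $D$. Define
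$$z=u+d/a,\qquad\hat z=u+\hat d/a,\qquad z'=u-d/a',$$
$$m=n+d,\qquad\hat m=n+\hat d,\qquad m'=n'-d.$$

By the definition of $D$, the three points have norm 1. Only $a$ is active at $z$ and $\hat z$, and only $a'$ is active at $z'$. So for $w=\mathbf 1+x$ with $x$ small,
$$\begin{aligned}\nu(w\circ z)&=1+m\cdot x,&\nu(w\circ z')&=1+m'\cdot x,\\ \nu(w\circ\hat z)&=1+\hat m\cdot x,&\nu(w\circ u)&=1+\max\{n\cdot x,n'\cdot x\}.\end{aligned}\tag{5}$$
Moreover,
$$\hat m=(1-2\theta)m+\theta(n+n'),\qquad m+m'=n+n'.\tag{6}$$

*Localization.* Let $\eta>0$ be small, and let
$$o^k=\eta\mathbf 1+\frac{e_k}{(1-\eta)\nu(e_k)},\qquad k=1,\dots,p.$$
Every $w\geqq(1-\eta)\mathbf 1$ satisfies $\nu(w\circ o^k)\ge1$ for all $k$.

Conversely, suppose that $w=\mathbf 1+x\geqq0$ satisfies these $p$ inequalities, and that $\nu(w\circ y)\le1$ for some $y$ within distance $\eta$ of $\hat z$ or $u$. Then $w$ is bounded independently of $\eta$. The inequality $1\le w_k/(1-\eta)+\eta\nu(w)$ gives $x_k\ge-O(\eta)$. The inequality $a\cdot(w\circ y)\le1$ gives $\hat m\cdot x\le O(\eta)$ or $n\cdot x\le O(\eta)$. Since $\hat m$ and $n$ are positive, $\|x\|=O(\eta)$. Hence (5) applies to every such $w$ once $\eta$ is small enough.

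*Part (a).* Take the instance $\{o^1,\dots,o^p,\ \hat z,\ z/(1+\delta),\ u\}$, with $\delta>0$ much smaller than $\eta$. Every $\mathbf 1+x\in\Sigma(\hat z)$ satisfies
$$\hat m\cdot x=0,\qquad m\cdot x\ge\delta,\qquad\max\{n\cdot x,n'\cdot x\}\ge0.$$
By (6), $n\cdot x+n'\cdot x<0$. Exactly one of the closed conditions $n\cdot x\ge0$ and $n'\cdot x\ge0$ therefore holds at each point of $\Sigma(\hat z)$.

Both conditions occur. Since $m,n,n'$ are independent, the system
$$m\cdot x=\delta,\qquad n\cdot x=0,\qquad n'\cdot x=-(1-2\theta)\delta/\theta$$
has a solution of size $O(\delta)$, and then $\mathbf 1+x\in\Sigma(\hat z)$. The same holds with $n$ and $n'$ exchanged. So $\Sigma(\hat z)$ is disconnected.

*Part (b).* Take the instance $\{o^1,\dots,o^p,z,z'\}$. Choose $\xi$ with $n\cdot\xi=9/8$ and $n'\cdot\xi=-7/8$. For $c>0$ much smaller than $\eta$, put $y_c=u\circ(\mathbf 1-c\xi)$. For $w=\mathbf 1+x$ with $x$ small,
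$$\nu(w\circ y_c)=1+\max\{n\cdot x-\tfrac98c,\ n'\cdot x+\tfrac78c\}+O(c\|x\|).\tag{7}$$

If $w\in A_{y_c}$, then $\|x\|=O(\eta)$, and $n\cdot x+n'\cdot x=m\cdot x+m'\cdot x\ge0$. For small $\eta$, (7) then forces
$$\tfrac34c<n\cdot x<\tfrac54c.\tag{8}$$

Now choose $x^\circ$ with $n\cdot x^\circ=1$ and $n'\cdot x^\circ=d\cdot x^\circ=-1$. Then $m\cdot x^\circ=m'\cdot x^\circ=0$, so $\mathbf 1+cx^\circ\in A$ for small $c$. At this weight, (7) equals $1-c/8+O(c^2)$. Hence $A_{y_c}$ is nonempty.

By (8), the values $c=2^{-l}$ for large $l$ give infinitely many disjoint nonempty sets $A_{y_c}$. No finite certificate exists, and Lemma 1 applies. □

**Corollary 8.** *For $p\ge3$ and every $\epsilon>0$, the MAWT norm has neither Property C nor Property G.*

**Proof.** On $\mathbb R^p_+$ we have $\nu_\epsilon(z)=\max_k(e_k+\epsilon\mathbf 1)\cdot z$, which is not linear. □

## 4. Examples

All three examples have $p=3$. The norms in the second and third are not variable-exponent norms, because their coordinate sections require both $q_1=1$ and $q_1=2$.

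**A disconnected MAWT component.** Let $\epsilon=1/4$ and $Z=\{(4,4,4),(5,5,0),(0,0,5)\}$. At $w=(1,1/5,1)$ the three values are $6.2$, $6.5$ and $6.25$, so $(4,4,4)$ is optimal. By symmetry it is also optimal at $(1/5,1,1)$.

At $w=(1,1,\tau)$ the values are $4\max\{1,\tau\}+2+\tau$, $7.5$ and $6.25\tau$. Optimality of $(4,4,4)$ would need both $\tau\le1.1$ and $\tau\ge1.6$. Its component therefore has points on both sides of the plane $w_1=w_2$ and none on it.

**Property C without Property G.** Let $\nu(z)=\sqrt{z_1^2+z_2^2}+|z_3|$. To study the component of a positive point, rescale the weights so that the point is $\mathbf 1$. On $\{w>0:\nu(w)=1\}$, use the coordinates $v_i=w_i^2/\sqrt{w_1^2+w_2^2}$ for $i=1,2$. They range over an open triangle, and
$$\nu(w\circ y)=\sqrt{(v_1+v_2)(y_1^2v_1+y_2^2v_2)}+(1-v_1-v_2)y_3.$$
This is concave in $v$, so $\Sigma(\mathbf 1)$ is convex in these coordinates.

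For a point with a zero coordinate, raise the weights outside its support. This keeps the point optimal and eliminates the competitors that are nonzero there, so the claim reduces to at most two objectives and Remark 1. Thus $\nu$ has Property C, and by Theorem 6 it lacks Property G.

**Property G without Property C.** Let $\nu(z)=\sqrt{(|z_1|+|z_2|)^2+z_3^2}$. For $v=w_3^2$, the section of $A$ is the possibly empty polyhedron
$$Q_v=\{(w_1,w_2)\geqq0:z_1w_1+z_2w_2\ge g_z(v)\text{ for all }z\in Z\},\qquad g_z(v)=\sqrt{\max\{0,1-vz_3^2\}}.$$
The data are semialgebraic in $v$. So finitely many breakpoints, including 0 and all $1/z_3^2$ with $z_3>0$, divide $[0,\infty)$ into intervals on which the feasible bases of $Q_v$ do not change.

Fix $y\geqq0$ and an interval on which $Q_v\ne\emptyset$. Dual feasibility does not depend on $v$, so one basis minimizes $y_1w_1+y_2w_2$ throughout the interval. The minimum is $\sum_z\lambda_zg_z(v)$, with fixed $\lambda_z\ge0$. Its square is concave in $v$, being a sum of geometric means of nonnegative affine functions.

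Hence $\nu(w\circ y)^2$ is minimized at a breakpoint. This includes the unbounded interval, where every $g_z$ is constant. The vertices of the sections at the breakpoints therefore form a finite certificate. Thus $\nu$ has Property G, and by Theorem 6 it lacks Property C.

## 5. The MAWT norm on integer instances

We now restrict instances to the grid $\{0,\dots,M\}^p$. This corresponds to $s=1$ and $r=M+1$, so that (2) reads $\epsilon<1/(pM)$.

**Theorem 9.** *Let $p\ge3$, $M\ge2$ and $\nu=\nu_\epsilon$.*

*(a) If $\epsilon\le1/((p-1)M-p)$, then in every grid instance every non-dominated point has a nonempty, path-connected component.*

*(b) If $\epsilon\,((p-1)M-p-1)>1$ and $\epsilon\le1/(p-1)^2$, then some grid instance with $p$ points has a disconnected component.*

*(c) If $200/M\le\epsilon\le1/100$, then on some grid instance with three points every generating algorithm makes at least $\epsilon M/5$ calls. This holds even if the algorithm need only be correct on grid instances.*

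**Proof.** *Part (a).* Let $z\in Z_N$ have support $K$, and let $w\in W(z)$. Scale $w$ so that $\max_kw_kz_k=1$. As long as $w\circ z\leqq\mathbf 1$, the value of $z$ is at most $H=1+p\epsilon$. So a grid point $y$ cannot beat $z$ if $y_k>0$ and $w_k\ge H$ for some $k$. We may therefore move each $w_k$ with $k\notin K$ monotonically to $H$ without leaving $W(z)$. After this, only points $y$ supported in $K$ matter.

Next move the remaining weights along the path
$$v_k(\tau)=\min\{1,\tau w_kz_k\},\qquad k\in K,\ \tau\ge1,$$
where $v_k(\tau)/z_k$ is the current weight. Put $\gamma_k=y_k/z_k$. The value of $y$ exceeds that of $z$ by
$$\Delta(\tau)=\max_{k\in K}v_k\gamma_k-1+\epsilon\sum_{k\in K}v_k(\gamma_k-1).$$
Let $S=\{k:v_k(\tau)=1\}$, which is nonempty. There are two cases.

*Case 1: $\gamma_k>1$ for some $k\in S$.* Integrality gives $\gamma_k\ge M/(M-1)$. So $\Delta\ge(1+\epsilon)/(M-1)-(p-1)\epsilon\ge0$.

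*Case 2: $\gamma_k\le1$ for all $k\in S$.* While $S$ stays constant, $\Delta$ is a maximum of affine functions of $\tau$ whose constant terms are nonpositive. If such a function is nonnegative at some $\tau>0$, it stays nonnegative as $\tau$ grows.

Hence $\Delta\ge0$ along the whole path. The path ends at the weight $w^*$ with entries $1/z_k$ on $K$ and $H$ elsewhere, whatever the starting weight. At $w^*$, Case 1 applies to every $y\ne z$ supported in $K$, because $z$ is non-dominated. So $w^*\in W(z)$, and the component is nonempty and path-connected.

*Part (b).* Let $L$ be the least integer with $(p-1)\epsilon L>1+2\epsilon$. The first hypothesis gives $L\le M-1$. Minimality of $L$ and the second hypothesis give
$$(p-2)\epsilon L\le\frac{p-2}{p-1}\big(1+(p+1)\epsilon\big)<1-\frac1{p-1}+p\epsilon\le1+\epsilon.\tag{9}$$
Take the points $z=L\mathbf 1$, $(L+1)(e_1+e_2)$, and $(L+1)e_k$ for $k\ge3$.

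At $w=(1,\delta,1,\dots,1)$, the value of $z$ is $L(1+(p-1)\epsilon+\epsilon\delta)$. The other values are at least $(L+1)(1+\epsilon)$. By (9), this weight lies in $W(z)$ for small $\delta>0$. By symmetry, so does $(\delta,1,\dots,1)$.

Suppose that some $w\in W(z)$ has $w_1=w_2$. Scale it so that $L\nu_\epsilon(w)=L+1$. Optimality of $z$ gives $w_1\ge1/(1+2\epsilon)$ and $w_k\ge1/(1+\epsilon)$ for $k\ge3$. Then
$$\nu_\epsilon(w)\ge w_3+\epsilon\sum_kw_k\ge1+\frac{(p-1)\epsilon}{1+2\epsilon}>1+\frac1L,$$
a contradiction. So $W(z)$ is disconnected.

*Part (c).* All points used here vanish beyond the third coordinate, and we omit those coordinates. Divide the points by $M$, so that their entries lie in $\Lambda=\mathbb Z/M$. Divide the norm by $1+\epsilon$, so that it equals the largest entry plus $\theta=\epsilon/(1+\epsilon)$ times the sum of the others. The hypotheses give $\theta\le1/101$, $\theta M\ge198$ and $M\ge20000$.

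Choose $b=1-\theta\tau_0\in\Lambda$ with $\tau_0\in[0.5,0.6]$, and let $Z=\{(1,0,0),(0,1,0),(0,b,1)\}$. The segment
$$w(\tau)=\big(1,\ (1-\theta\tau)/b,\ \tau\big),\qquad0\le\tau\le\tau_0,$$
lies in $A$. Every $w\in A$ satisfies $w\geqq w(\tau)$ for some $\tau$: take $\tau=0$ if $w_2\ge1/b$, and otherwise match the second coordinates. Hence two sets $A_y$ are disjoint as soon as they are disjoint on this segment.

Choose $y_1\in\Lambda$ with $c=(1-(1+\theta)y_1)/\theta\in[0.10,0.11]$. For $\tau^*\in[1/4,1/2]$, put
$$\kappa=\frac{y_1}{1-\theta\tau^*}\in[0.98,1],\qquad y_2=b\kappa.$$
The derivative of $y_2$ with respect to $\tau^*$ lies in $[0.98\theta,1.02\theta]$. So $y_2\in\Lambda$ for at least $0.245\theta M-1\ge\epsilon M/5$ values of $\tau^*$, and any two of them differ by at least $99/M$. For each such value, let $y_3$ be the largest element of $\Lambda$ strictly below $c/\tau^*$. Then $y_3\in[0.19,0.44]$.

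Along the segment, the value of $y=(y_1,y_2,y_3)$ is
$$g(\tau)=\max\{y_1+\theta\kappa(1-\theta\tau),\ \kappa(1-\theta\tau)+\theta y_1\}+\theta y_3\tau.$$
Its kink is at $\tau^*$, where
$$g(\tau^*)=1-\theta(c-y_3\tau^*)\in[1-\theta/(2M),\,1).$$
The slope is at most $-0.5\theta$ to the left of $\tau^*$ and at least $0.18\theta$ to the right. So $\{\tau:g(\tau)<1\}$ is nonempty and lies within $3/M$ of $\tau^*$.

We have found at least $\epsilon M/5$ grid points $y$ whose sets $A_y$ are nonempty and pairwise disjoint. None of them dominates a point of $Z$. The argument of Lemma 1 with $\delta=0$ shows that each requires its own call. □

**Remark 2.** Condition (2) was introduced to make the box test valid. Part (a) shows that it also guarantees connected components on the grid. By part (b), for large $M$ this guarantee is lost once $\epsilon$ exceeds the bound in (2) by a factor of about $p/(p-1)$. Under (2), the number of calls is bounded in terms of $|Z_N|$ and $p$. By part (c), no such bound holds as $\epsilon M\to\infty$ with $\epsilon\le1/100$, even for listing only the points that remain reachable.

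## 6. Conclusion

With three or more objectives, the variable-exponent norms are the only strongly monotone norms that keep both connected components and a finite dichotomic search. The only polyhedral ones among them are the weighted sums. A generating method based on any other fixed, strongly monotone polyhedral norm therefore needs further information about the instance, such as its step size and range.

Three questions remain open. We have not characterized Property C or Property G separately outside the polyhedral case, and Section 4 shows that the two classes differ. We have not classified monotone norms that fail to be strongly monotone, such as the Tchebychev norm itself. Finally, we do not know whether the dependence on $\epsilon M$ in Theorem 9(c) is the true one.
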